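# Exact perturbation conditions and sharp one-step error bounds for mixed precision Runge–Kutta methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Runge–Kutta methods whose implicit stages use a low-precision right-hand side with a bounded, possibly discontinuous, error of size $\epsilon$. Grant proposed conditions, for $m\le3$, under which this contributes $O(\epsilon\Delta t^m)$ to the global error. For methods with constant coefficients we give necessary and sufficient one-step conditions for every $m$. When $m\ge2$, the high-precision evaluations are explicit and the stability function is not a polynomial, we show that the one-step estimate cannot be uniform in the stiffness.

We then let the coefficients depend on $\Delta t$ and $\epsilon$. The base method is assumed algebraically stable and coercive, and the right-hand side one-sided Lipschitz with bounded derivatives of orders $2,\dots,r$. With $m$ high-precision evaluations per stage and $m(r-1)$ additional low-precision solves, the global perturbation error becomes $O(\epsilon^{m+1-m/r}\Delta t^m)$. The constant and the step-size restriction are independent of the stiffness. For a single step in high dimension, no deterministic algorithm with as many rounds of high-precision evaluations, or as many rounds of solves, has a better worst-case rate.

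## 1. Introduction

Suppose that the system $u_t=F(u)$ in $\mathbb R^d$ comes with an inexpensive approximation $F^\epsilon=F+\epsilon\tau$, where $\|\tau\|\le1$. Because $\tau$ models rounding, it need not be continuous. Grant [10] combined the two functions in the additive method

$$
\begin{aligned}
y_i&=u^n+\Delta t\sum_{j=1}^s A_{ij}F(y_j)+\Delta t\sum_{j=1}^s A^\epsilon_{ij}F^\epsilon(y_j),\\
u^{n+1}&=u^n+\Delta t\sum_{j=1}^s b_jF(y_j)+\Delta t\sum_{j=1}^s b^\epsilon_jF^\epsilon(y_j),
\end{aligned}\tag{1.1}
$$

so that only $F^\epsilon$ has to be inverted. For $m\le3$ he listed conditions intended to give a one-step perturbation error $O(\epsilon\Delta t^{m+1})$, and hence

$$\mathrm{Error}=O(\Delta t^p)+O(\epsilon\Delta t^m).\tag{1.2}$$

His explicitly corrected methods reach (1.2) with $m$ evaluations of $F$ per implicit stage.

The conditions for non-smooth $\tau$ were restated in [3, 9], still through third order, in terms of absolute values of the coefficients. Burnett, Gottlieb and Grant [3] observed that explicit corrections damage stability. Driscoll et al. [6] bounded the error of uncorrected B-stable diagonally implicit methods on contractive problems in terms of $\epsilon\Delta t\sup\|F'\|$. They also introduced corrections based on a stabilization matrix, which were tested in [14]. Smooth perturbations are treated in [7], and explicit stabilized methods in [4].

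The goal of this work is to decide exactly when (1.2) holds and how far it can be improved. As in [10], $\epsilon$ is an absolute error and high-precision operations are regarded as exact. We prove four results.

1. For constant coefficients, we give necessary and sufficient one-step perturbation conditions of every order (Theorem 3.1).
2. If such a method has perturbation order $m$, treats $F$ explicitly and has a non-polynomial stability function, its worst-case one-step perturbation error on $u_t=\lambda u$ grows at least like $\epsilon\Delta t|\lambda\Delta t|^{m-1}$ (Theorem 3.2).
3. Coefficients that depend on $\Delta t$ and $\epsilon$ avoid this growth and raise the power of $\epsilon$ (Theorem 4.3). Let the base method be algebraically stable and coercive, for example a Gauss or Radau IIA method of any order. Let $F$ be one-sided Lipschitz with bounded derivatives of orders $2,\dots,r$. With $m$ evaluations of $F$ per stage and $m(r-1)$ additional low-precision solves, the last term of (1.2) is replaced by
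$$O(\epsilon^{m+1-m/r}\Delta t^m).\tag{1.3}$$
Neither the constant nor the step-size restriction involves $\|F'\|$ or $d$.
4. On this class of problems, the one-step form of (1.3) is optimal up to a constant among deterministic algorithms in high dimension (Theorem 5.1).

The construction behind (1.3) is a form of iterative refinement [16], which Kouya [15] applied to the linear systems inside implicit Runge–Kutta methods. Scaling a defect before an approximate solve, and undoing the scaling afterwards, is a known device in defect correction, nonlinear multigrid and linear programming [2, 11, 8]. Our proofs also use the Newton path and affine invariant estimates [5], the classical balance between noise and truncation in numerical differentiation, and the resisting oracle technique [17]. What we add to these tools is the rate (1.3), its uniformity in the stiffness and the matching lower bound.

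Section 2 presents the idea for the implicit midpoint rule. Section 3 treats constant coefficients. Section 4 constructs the new methods, and Section 5 proves the lower bound.

## 2. Motivating example: two ways to correct the implicit midpoint rule

Throughout, $E_{per}$ denotes the difference between one mixed precision step and the same step computed with $F^\epsilon=F$. The explicitly corrected midpoint rule of [10] is

$$y_{[0]}=u^n+\tfrac{\Delta t}2F^\epsilon(y_{[0]}),\qquad y_{[k]}=u^n+\tfrac{\Delta t}2F(y_{[k-1]}),\qquad u^{n+1}=u^n+\Delta tF(y_{[m-1]}).$$

For $F(y)=\lambda y$ and $z=\lambda\Delta t$ it gives

$$E_{per}=\epsilon\Delta t\,\frac{(z/2)^m}{1-z/2}\,\tau(y_{[0]}).\tag{2.1}$$

The corrections therefore increase the error when $|z|>2$.

Now keep $y_{[0]}$, choose large numbers $T_k$, and for $k=1,\dots,m$ compute

$$
\begin{aligned}
\rho_k&=u^n+\tfrac{\Delta t}2F(y_{[k-1]})-y_{[k-1]},\\
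w_k&=u^n+(T_k-1)\rho_k+\tfrac{\Delta t}2F^\epsilon(w_k),\\
y_{[k]}&=y_{[k-1]}+(w_k-y_{[k-1]})/T_k.
\end{aligned}\tag{2.2}
$$

Finish with $u^{n+1}=2y_{[m]}-u^n$. This also uses $m$ evaluations of $F$. The low-precision solver is asked for $T_k$ times the required correction, so its error is afterwards divided by $T_k$. On the linear problem,

$$E_{per}=\frac{\epsilon\Delta t}{T_m}\,\frac{\tau(w_m)}{1-z/2},$$

which is small uniformly for $z\le0$. For nonlinear $F$ the factors $T_k$ cannot be arbitrarily large. Section 4 determines how to choose them.

## 3. A framework for methods with constant coefficients

Let $e$ be the vector of ones, and put $\tilde A=A+A^\epsilon$, $\tilde b=b+b^\epsilon$, $\tilde c=\tilde Ae$ and $c^\epsilon=A^\epsilon e$. Weights are row vectors, a dot denotes the componentwise product, and $a_j$ is column $j$ of $A^\epsilon$. With $\tau_j=\tau(y_j)$, the method (1.1) reads

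$$
\begin{aligned}
y_i&=u^n+\Delta t\sum_j\tilde A_{ij}F(y_j)+\epsilon\Delta t\sum_jA^\epsilon_{ij}\tau_j,\\
u^{n+1}&=u^n+\Delta t\sum_j\tilde b_jF(y_j)+\epsilon\Delta t\sum_jb^\epsilon_j\tau_j .
\end{aligned}\tag{3.1}
$$

We regard $\tau_1,\dots,\tau_s$ as arbitrary vectors of norm at most one, and take the solution near $u^n$. The method has *perturbation order* $m$ if, for every $d$, every smooth $F$ and every $u^n$,
$$E_{per}=O(\epsilon\Delta t^{m+1})\quad\text{as }\Delta t\to0,$$
uniformly in $\epsilon\in(0,1]$ and in the $\tau_j$.

### 3.1. Perturbation conditions of every order

We use rooted trees whose vertices are black, except that a leaf may be white and carry a label $j\in\{1,\dots,s\}$. Let $|t|$ be the number of vertices of $t$, and $w(t)$ the number of white ones. Write $\circ_j$ for a single white vertex, and $[t_1,\dots,t_k]$ for the tree with a black root and subtrees $t_1,\dots,t_k$. Define

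$$
\begin{aligned}
g(\circ_j)&=a_j,&\quad g([t_1,\dots,t_k])&=\tilde A\,\big(g(t_1)\cdot\ldots\cdot g(t_k)\big),\\
\Phi(\circ_j)&=b^\epsilon_j,& \Phi([t_1,\dots,t_k])&=\tilde b\,\big(g(t_1)\cdot\ldots\cdot g(t_k)\big),
\end{aligned}
$$

where the empty product is $e$.

Call (1.1) *irreducible* if, for each $i\ne j$, some polynomial $F$ and $\tau$ and some initial value make $y_i$ and $y_j$ different functions of $(\Delta t,\epsilon)$. Taking $F$ and $\tau$ constant shows that this holds whenever the pairs $(\tilde c_i,c_i^\epsilon)$ are distinct.

**Theorem 3.1.** *Consider (1.1) with constant coefficients.*

*(a) The term $\epsilon^w\Delta t^k$ is absent from the expansion of (3.1) for all $F$, $u^n$ and $\tau_j$ if and only if $\Phi(t)=0$ whenever $|t|=k$ and $w(t)=w$.*

*(b) The method has perturbation order $m$ if and only if*
$$\Phi(t)=0\quad\text{for all trees with } |t|\le m \text{ and } w(t)\ge1.\tag{3.2}$$

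*(c) If the method is irreducible and (3.2) fails, then $E_{per}\neq O(\Delta t^{m+1})$ for some smooth $F$, some fixed $\epsilon$, and $\tau_j=\tau(y_j)$ with a single bounded function $\tau$ that does not depend on $\Delta t$.*

*Proof.* (a) Scheme (3.1) is an additive Runge–Kutta method for the $s+1$ vector fields $F,\epsilon\tau_1,\dots,\epsilon\tau_s$, of which the last $s$ are constant. Its Taylor expansion is therefore the additive B-series [1]

$$u^{n+1}\sim u^n+\sum_t \Delta t^{|t|}\epsilon^{w(t)}\,\frac{\Phi(t)}{\operatorname{sym}(t)}\,\mathbf F(t).$$

Here $\operatorname{sym}(t)$ is the symmetry factor, $\mathbf F(\circ_j)=\tau_j$, and $\mathbf F([t_1,\dots,t_k])=F^{(k)}(u^n)[\mathbf F(t_1),\dots,\mathbf F(t_k)]$. This gives sufficiency.

For necessity we adapt the usual test system [12, §II.2]. Given $t$, introduce one coordinate $x_v$ for each vertex $v$, and take $u^n=0$. If $v$ is black, let $F_v$ be the product of the coordinates of its children. If $v$ is white, let $F_v=0$. Set $(\tau_j)_v=1$ if $v$ is white with label $j$, and $(\tau_j)_v=0$ otherwise. The constant needed to normalize the $\tau_j$ can be absorbed into $\epsilon$.

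Let $t_v$ be the subtree rooted at $v$. By induction from the leaves, the stage values of $x_v$ form the vector $\Delta t^{|t_v|}\epsilon^{w(t_v)}g(t_v)$. The root coordinate of $u^{n+1}$ is thus exactly
$$\Delta t^{|t|}\epsilon^{w(t)}\Phi(t).\tag{3.3}$$

(b) Necessity follows from (3.3). For sufficiency, note that for small $\Delta t$ the value $u^{n+1}$ is a smooth function of $\Delta t$ and $\zeta=(\epsilon\tau_j)_j$, and that $\zeta$ ranges over a compact convex set. Under (3.2), the Taylor coefficients of $\partial_\zeta u^{n+1}$ in $\Delta t$ vanish through order $m$. Hence $\partial_\zeta u^{n+1}=O(\Delta t^{m+1})$ uniformly. Integrating from $0$ to $\zeta$ gives the claim.

(c) Take the direct product of the problems that separate the pairs of stages. This is a polynomial problem $(F_0,\tau_0)$, with an initial value $z_0$, whose stages $z_j(\Delta t,\epsilon)$ are pairwise distinct analytic functions. Cut off $\tau_0$ away from $z_0$ to make it bounded. The Taylor coefficients of the $z_j$ in $\Delta t$ are polynomials in $\epsilon$, so we can fix an arbitrarily small $\epsilon>0$ for which the $z_j$ remain distinct as functions of $\Delta t$.

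At most one $z_j$ is identically $z_0$. The others tend to $z_0$, and for small $\Delta t>0$ they differ from $z_0$ and from each other. Choose $\Delta t_k\downarrow0$ so fast that $z_i(\Delta t_k)\ne z_j(\Delta t_l)$ for all $k,l$ and all $i\neq j$.

Let $F$ and $\tau_j$ be the test problem from (a) for a tree that violates (3.2). Define $\sigma(z_j(\Delta t_k))=\tau_j$, and $\sigma=0$ elsewhere. Consider the vector field $(F_0(z),F(x))$ with the bounded perturbation $(\tau_0(z),\sigma(z))$, again normalized through $\epsilon$. At each $\Delta t_k$, one component of its perturbation error equals (3.3). ∎

Through $m=4$, the conditions say that the following quantities vanish for all $j,k,l$.

| Term | Scheme coefficients |
|---|---|
| $\epsilon\Delta t$ | $b_j^\epsilon$ |
| $\epsilon\Delta t^2$ | $\tilde ba_j$ |
| $\epsilon\Delta t^3$ | $\tilde b\tilde Aa_j,\quad \tilde b(\tilde c\cdot a_j)$ |
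| $\epsilon^2\Delta t^3$ | $\tilde b(a_j\cdot a_k)$ |
| $\epsilon\Delta t^4$ | $\tilde b\tilde A^2a_j,\quad \tilde b\tilde A(\tilde c\cdot a_j),\quad \tilde b(\tilde c\cdot\tilde Aa_j),\quad \tilde b(\tilde A\tilde c\cdot a_j),\quad \tilde b(\tilde c\cdot\tilde c\cdot a_j)$ |
| $\epsilon^2\Delta t^4$ | $\tilde b\tilde A(a_j\cdot a_k),\quad \tilde b(a_j\cdot\tilde Aa_k),\quad \tilde b(\tilde c\cdot a_j\cdot a_k)$ |
| $\epsilon^3\Delta t^4$ | $\tilde b(a_j\cdot a_k\cdot a_l)$ |

### 3.2. Applying the conditions to known methods

A consistent method with invertible $A^\epsilon$ cannot satisfy $\tilde bA^\epsilon=0$. Methods 4s3pB and 4s3pC of the 2020 version of [10] are irreducible and of this kind. Their worst-case perturbation order for non-smooth $\tau$ is therefore one, although order two is assigned to them there.

In the other direction, cancellation is possible even for non-smooth $\tau$, so the condition $|\tilde b||A^\epsilon|e=0$ of [9] is not necessary. Let $(B,\beta)$ be the Radau IIA tableau with $s\ge2$ stages, for which $(\beta B)_s=0$ [13, §IV.5]. Compute its stages $y_1,\dots,y_s$ with $F^\epsilon$, and set

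$$
\begin{aligned}
y_{s+1}&=y_s+\frac{\Delta t}{\beta_s}\sum_{j<s}(\beta B)_j\big(F(y_j)-F^\epsilon(y_j)\big),\\
u^{n+1}&=u^n+\Delta t\sum_{j<s}\beta_jF(y_j)+\Delta t\,\beta_sF(y_{s+1}).
\end{aligned}
$$

For $\epsilon=0$ this is Radau IIA. Moreover $b^\epsilon=0$, and $\tilde ba_j=(\beta B)_j-(\beta B)_j=0$ for $j\le s$, while $a_{s+1}=0$. So $p=2s-1$ and $m=2$ are reached with $s$ evaluations of $F$, half as many as explicit correction uses. This number is minimal, because $b^\epsilon=0$ is necessary and a quadrature rule of order $2s-1$ needs $s$ nodes.

### 3.3. A barrier for stiff problems

We say that (1.1) *treats $F$ explicitly* if its stages can be grouped into consecutive blocks so that $A$ is strictly block lower triangular and $A^\epsilon$ is block lower triangular. Fully implicit low-precision solves are allowed.

**Theorem 3.2.** *Suppose that (1.1) has constant coefficients, treats $F$ explicitly and has perturbation order $m\ge1$. Suppose also that $R(z)=1+z\tilde b(I-z\tilde A)^{-1}e$ is not a polynomial. Then there is $c>0$ such that, for $F(y)=\lambda y$ and all real $z=\lambda\Delta t$ of sufficiently large modulus,*
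$$\max_{|\tau_j|\le1}|E_{per}|\ \ge\ c\,\epsilon\Delta t\,|z|^{m-1}.$$

*Proof.* Put $\xi=(\epsilon\Delta t\,\tau_j)_j$. Then $u^{n+1}=R(z)u^n+\Psi(z)\xi$ for a rational row vector $\Psi$, and the maximum in the statement is $\epsilon\Delta t\|\Psi(z)\|_1$. Perturbation order $m$ gives $\Psi(z)=O(z^m)$ as $z\to0$.

The matrix $X=(I-zA)^{-1}$ is polynomial in $z$, and it is block lower triangular with identity diagonal blocks. In terms of the low-precision increments $k=zy+\xi$, the stages are $y=X(eu^n+A^\epsilon k)$. Therefore
$$(I-zXA^\epsilon)k=zXe\,u^n+\xi,\qquad u^{n+1}=Pu^n+Qk,$$
with the polynomials $P=1+zbXe$ and $Q=b^\epsilon+zbXA^\epsilon$. It follows that
$$Q=\Psi\,(I-zXA^\epsilon),\qquad R=P+z\Psi Xe .$$

Since $R$ is not a polynomial, $\Psi\not\equiv0$. Let $J$ be the last block with $\Psi_J\not\equiv0$. By block triangularity,
$$Q_J=\Psi_J\,(I-zA^\epsilon_{JJ}).$$
Thus $Q_J$ is a nonzero polynomial vector that vanishes to order $m$ at the origin, so its degree is at least $m$. For large $|z|$ we conclude that $\|\Psi_J\|_1\ge\|Q_J\|_1/(1+C|z|)\ge c|z|^{m-1}$. ∎

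By (2.1), the exponent $m-1$ is attained. The proof also shows that $E_{per}=\Psi\xi$ is a nonzero linear function of $\epsilon$. Within this class, then, neither a stiffness-uniform estimate with $m\ge2$ nor a higher power of $\epsilon$ is possible.

## 4. Mixed precision methods with amplified corrections

### 4.1. Assumptions

We start from an $s$-stage method with Butcher coefficients $(B,\beta)$ and assume the following.

**(A)** The method is consistent, $\beta e=1$. It is algebraically stable: $\beta_i\ge0$, and the matrix $(\beta_iB_{ij}+\beta_jB_{ji}-\beta_i\beta_j)$ is positive semidefinite. It is coercive: $B$ is invertible, and $DB^{-1}+B^{-T}D$ is positive definite for some positive diagonal $D$.

This holds for all Gauss, Radau IA and Radau IIA methods, for two-stage Lobatto IIIC, and for algebraically stable diagonally implicit methods with positive diagonal [13, §§IV.12, IV.14]. It covers the three classical methods that are corrected in [10].

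For $r\ge2$, $M>0$ and $\mu\ge0$, let $\mathcal F(r,M,\mu)$ be the set of $C^r$ vector fields with
$$\langle F(x)-F(y),x-y\rangle\le\mu\|x-y\|^2,\qquad \|F^{(k)}(y)\|\le M\quad(2\le k\le r)$$
for all $x,y$, in the Euclidean norm. No bound on $F'$ is imposed.

On stage vectors we use the norm $\|Y\|=\max_i\|Y_i\|$, and $F$ acts stage by stage. Put
$$G(Y)=Y-\Delta t\,BF(Y),\qquad S=G^{-1},\qquad \mathcal R(u)=u+\beta B^{-1}\big(S(eu)-eu\big).$$
Then $\mathcal R$ is the Runge–Kutta step in full precision. The next lemma is classical [13].

**Lemma 4.1.** *Under (A) there are $\delta_0>0$ and $\kappa\ge1$, depending only on the tableau, with the following property. If $F\in\mathcal F(r,M,\mu)$ and $\mu\Delta t\le\delta_0$, then $G$ is a $C^r$ diffeomorphism, $S$ has Lipschitz constant $\kappa$, and $\mathcal R$ has Lipschitz constant $1+\kappa^2\mu\Delta t$.*

*Proof.* In the inner product weighted by $D$, the map $B^{-1}G=B^{-1}-\Delta tF$ is strongly monotone with constant $\alpha-\mu\Delta t$, where $\alpha>0$ depends only on $B$ and $D$. For $\mu\Delta t\le\alpha/2$ it is therefore a bijection whose inverse has Lipschitz constant $2/\alpha$. Equivalence of the two norms gives $\kappa$, independently of $d$. In particular $\|G'(Y)^{-1}\|\le\kappa$, so $S$ is $C^r$.

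Let $Y$ and $\bar Y$ be the stages for $u$ and $\bar u$. Algebraic stability gives
$$\|\mathcal R(u)-\mathcal R(\bar u)\|^2\le\|u-\bar u\|^2+2\Delta t\sum_i\beta_i\langle F(Y_i)-F(\bar Y_i),Y_i-\bar Y_i\rangle .$$
The right-hand side is at most $(1+2\kappa^2\mu\Delta t)\|u-\bar u\|^2$. ∎

A *low-precision solve* $\hat S(V)$ returns any $Z$ that satisfies $Z=V+\Delta tB(F(Z)+\epsilon\tau)$ with $\|\tau\|\le1$. The vector $\tau$ may differ between calls. Set $K=\kappa\|B\|_\infty$. Since $Z=S(V+\epsilon\Delta tB\tau)$, Lemma 4.1 gives

$$\|\hat S(V)-S(V)\|\le\eta,\qquad \|G'(Y)^{-1}G^{(k)}(Y)\|\le\omega\quad(2\le k\le r),\tag{4.1}$$

for all $V$ and $Y$, with $\eta=K\epsilon\Delta t$ and $\omega=KM\Delta t$.

### 4.2. The method

Let $L_0,\dots,L_{r-1}$ be the Lagrange basis polynomials for the nodes $x_j=j/(r-1)$. Given an approximation $Y$ to $S(V)$, the *amplified correction with factor $T$* is

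$$
\begin{aligned}
W&=G(Y),\\
Z_0&=Y,\qquad Z_j=\hat S\big(W+Tx_j(V-W)\big)\quad(1\le j\le r-1),\\
Y^+&=\sum_{j=0}^{r-1}L_j(1/T)\,Z_j .
\end{aligned}\tag{4.2}
$$

It requires $s$ independent explicit evaluations of $F$, followed by $r-1$ independent low-precision solves.

To take a time step, set $V=eu^n$ and $Y^{[0]}=\hat S(V)$. Apply (4.2) with factors $T_1,\dots,T_m$ to obtain $Y^{[1]},\dots,Y^{[m]}$, and put
$$u^{n+1}=u^n+\beta B^{-1}\big(Y^{[m]}-eu^n\big).\tag{4.3}$$

Every stage is $u^n$ plus a linear combination of values of $\Delta tF$ and $\Delta tF^\epsilon$. The method therefore has the form (1.1), with coefficients that depend on the $T_k$. It needs no Jacobian or stabilization matrix outside the solver. For the midpoint rule and $r=2$ it reduces to (2.2).

### 4.3. Error analysis

**Lemma 4.2.** *There is a constant $C_r\ge1$, depending only on $r$, with the following property. Let $G$ be a $C^r$ diffeomorphism, let (4.1) hold with $0<\eta\le\omega\le1$, and put $\ell=\frac14(\eta/\omega)^{1/r}$. If $T\ge1$ and $\|Y-S(V)\|\le\ell/T$, then*
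$$\|Y^+-S(V)\|\le C_r\,\eta/T.$$

*Proof.* Write $Y^*=S(V)$ and $E=\ell/T$, and note that $\omega\ell\le\frac14$. The path
$$\varphi(t)=S\big(W+t(V-W)\big)$$
satisfies $\varphi(0)=Y$ and $\varphi(1)=Y^*$. Formula (4.2) interpolates approximate values of $\varphi$ at the nodes $Tx_j$ and evaluates the result at $t=1$. The residual $V-W$ can be arbitrarily large for a stiff problem, so we bound the derivatives of $\varphi$ in terms of $E$.

*The speed at $t=1$.* Let $Y_\sigma=Y^*+\sigma(Y-Y^*)$ and $P(\sigma)=G'(Y^*)^{-1}G'(Y_\sigma)$. Then $P(0)=I$ and
$$P'(\sigma)=P(\sigma)\,G'(Y_\sigma)^{-1}G''(Y_\sigma)[Y-Y^*,\,\cdot\,].$$
Gronwall's inequality gives $\|P(\sigma)\|\le \exp(\omega E)\le2$ on $[0,1]$. Hence
$$\|\varphi'(1)\|=\|G'(Y^*)^{-1}(V-W)\|=\Big\|\int_0^1P(\sigma)(Y-Y^*)\,d\sigma\Big\|\le2E .$$

*Higher derivatives.* Since $G(\varphi(t))$ is affine in $t$, Faà di Bruno's formula gives, for $2\le k\le r$,
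$$\varphi^{(k)}=-\sum_\pi G'(\varphi)^{-1}G^{(|\pi|)}(\varphi)\big[\varphi^{(|I|)}:I\in\pi\big].$$
The sum runs over the partitions $\pi$ of $\{1,\dots,k\}$ into at least two blocks. Define $N_1=1$ and $N_k=\sum_\pi\prod_{I\in\pi}N_{|I|}$. By induction, using $\omega\le1$,
$$\|\varphi^{(k)}\|\le N_k\,\omega\,\|\varphi'\|^k\qquad(2\le k\le r).$$

In particular $\|\varphi''\|\le\omega\|\varphi'\|^2$. For $t\in[0,T]$ we have $2\omega E|t-1|\le2\omega\ell\le\frac12$. Comparison with the scalar equation $v'=\omega v^2$ then yields
$$\|\varphi'(t)\|\le\frac{2E}{1-2\omega E|t-1|}\le4E .$$
Consequently $\|\varphi^{(r)}\|\le N_r\omega(4\ell/T)^r=N_r\eta\,T^{-r}$ on $[0,T]$.

*Interpolation error.* The first node is at distance $1$ from $t=1$, and the others are at distance at most $T$. By the Hermite–Genocchi formula,
$$\Big\|\varphi(1)-\sum_jL_j(1/T)\varphi(Tx_j)\Big\|\le\frac{N_r\eta\,T^{-r}}{r!}\,T^{r-1}=\frac{N_r}{r!}\,\frac\eta T .$$

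*Solver error.* The value $Z_0=\varphi(0)$ is exact, and $\|Z_j-\varphi(Tx_j)\|\le\eta$ for $j\ge1$. For these $j$ we have $L_j(0)=0$, so
$$\Lambda_r=\sup_{0<x\le1}\frac1x\sum_{j\ge1}|L_j(x)|$$
is finite. The solver errors thus contribute at most $\Lambda_r\eta/T$. The lemma holds with $C_r=\Lambda_r+N_r/r!$. ∎

For example, $C_2=3/2$. Now define
$$\theta=M^{1/r}\epsilon^{1-1/r}\Delta t,\qquad C_0=4C_rK,\qquad T_k=C_r\,(C_0\theta)^{-k}.\tag{4.4}$$

**Theorem 4.3.** *Assume (A), $F\in\mathcal F(r,M,\mu)$, $0<\epsilon\le M$, $\mu\Delta t\le\delta_0$ and $C_0M\Delta t\le1$. Let $C_1=K\|\beta B^{-1}\|_1$. For every $m\ge0$, the method (4.2)–(4.4) satisfies*
$$\|u^{n+1}-\mathcal R(u^n)\|\le C_1\,\epsilon\Delta t\,(C_0\theta)^m.\tag{4.5}$$
*If $\bar u^n$ is the full-precision Runge–Kutta solution with $\bar u^0=u^0$, and $t_n=n\Delta t$, then*
$$\|u^n-\bar u^n\|\le C_1\,t_n\exp(\kappa^2\mu t_n)\,\big(C_0M^{1/r}\big)^m\,\epsilon^{\,m+1-m/r}\,\Delta t^m.\tag{4.6}$$
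*The constants $\delta_0,\kappa,C_0,C_1$ depend only on the tableau and $r$.*

*Proof.* The hypotheses give $\eta\le\omega\le1$ and $\theta\le M\Delta t$. Hence $C_0\theta\le1$ and $T_k\ge1$. Since $\ell=\frac14(\epsilon/M)^{1/r}$, we also have $C_0\theta=C_r\eta/\ell$. We claim that
$$\|Y^{[k]}-S(eu^n)\|\le\eta\,(C_0\theta)^k .$$
For $k=0$ this is (4.1). If it holds for $k-1$, the error entering correction $k$ is at most $\eta(C_0\theta)^{k-1}=\ell/T_k$. Lemma 4.2 then bounds the new error by $C_r\eta/T_k=\eta(C_0\theta)^k$. This proves the claim, and (4.5) follows from (4.3).

By Lemma 4.1,
$$\|u^{n+1}-\bar u^{n+1}\|\le(1+\kappa^2\mu\Delta t)\|u^n-\bar u^n\|+C_1\epsilon\Delta t(C_0\theta)^m .$$
Summing this recursion gives (4.6). ∎

For a base method of order $p$ and a sufficiently smooth problem in this class,
$$\mathrm{Error}=O(\Delta t^p)+O(\epsilon^{m+1-m/r}\Delta t^m).$$
The first term is the error of the base method, and any stiff order reduction of that method remains. The table compares the second term with explicit correction at equal numbers of high-precision evaluations.

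| Evaluations of $F$ per stage | Explicit correction [10] | Amplified, $r=2$ | Amplified, $r=3$ |
|---|---|---|---|
| 1 | $\epsilon\Delta t$ | $\epsilon^{3/2}\Delta t$ | $\epsilon^{5/3}\Delta t$ |
| 2 | $\epsilon\Delta t^2$ | $\epsilon^{2}\Delta t^2$ | $\epsilon^{7/3}\Delta t^2$ |
| 3 | $\epsilon\Delta t^3$ | $\epsilon^{5/2}\Delta t^3$ | $\epsilon^{3}\Delta t^3$ |

Only upper bounds for $\epsilon$ and $M$ are needed in (4.4). Although the $T_k$ are large, the bound on $\varphi'$ shows that every $Z_j$ lies within $(\epsilon/M)^{1/r}+\eta$ of the exact stages. For a discretized PDE, both $\epsilon$ and $M$ may depend on the mesh. The theorem says that stiffness causes no further growth of the perturbation error.

## 5. Optimality of the one-step error

We now consider any deterministic algorithm for approximating a single step $\mathcal R(u)$. It knows $u$, the tableau and the parameters $\Delta t,\epsilon,M,r$. It learns about the problem in *rounds*, each consisting of queries of one of three kinds:

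- high-precision evaluations $y\mapsto F(y)$;
- low-precision evaluations $y\mapsto F^\epsilon(y)$;
- low-precision solves $V\mapsto Z$, where $Z=V+\Delta tBF^\epsilon(Z)$.

The queries and the output may be arbitrary functions of the answers from earlier rounds. The algorithm has *budget* $(m,q,N)$ if it uses at most $N$ rounds of at most $N$ queries each, including at most $m$ rounds of high-precision evaluations and at most $q$ rounds of solves.

**Theorem 5.1.** *Assume (A). Let $r\ge2$, $m\ge0$, $q\ge1$ and $k=\min(m,q-1)$. There is $c>0$, depending only on the tableau, $r$ and $k$, with the following property. Let $0<\epsilon\le M$, $M\Delta t\le1$, $N\ge1$ and $d\ge(k+2)(N+2)+sN^2+1$. For every deterministic algorithm with budget $(m,q,N)$ there are $u\in\mathbb R^d$, $F\in\mathcal F(r,M,0)$ and a linear dissipative $F^\epsilon$ with $\sup\|F-F^\epsilon\|\le\epsilon$, such that the output $\hat u$ satisfies*
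$$\|\hat u-\mathcal R(u)\|\ge c\,\epsilon\Delta t\,\theta^{k}.$$

*Proof.* We build a chain of $k+2$ stiff blocks joined by $k+1$ weak links. An algorithm needs a solve to pass through a block, and a high-precision evaluation to cross a link.

*Step 1: the problem.* Put $\ell_0=(\epsilon/M)^{1/r}\le1$, so that $\theta=\epsilon\Delta t/\ell_0\le1$. Fix a smooth, compactly supported $\chi$ with $\chi(x)=x$ on $[-1,1]$. Choose $a>0$ such that $a\sqrt{k+1}\,|\chi^{(j)}|\le1$ for $0\le j\le r$. The function $h(x)=a\epsilon\chi(x/\ell_0)$ satisfies
$$\sqrt{k+1}\,|h|\le\epsilon,\qquad |h'|\le1/\Delta t,\qquad |h^{(j)}|\le\epsilon\ell_0^{-r}=M\quad(2\le j\le r).\tag{5.1}$$

Let $n=N+2$, and let $v\in\mathbb R^n$ be a unit vector with positive entries and $v_1=v_n=\frac12$. Let $H_0$ be the symmetric matrix of the quadratic form
$$\sum_{i<n}(x_i/v_i-x_{i+1}/v_{i+1})^2 .$$
It is tridiagonal and positive semidefinite, and its kernel is spanned by $v$.

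Put $\bar n=(k+2)n$, and split $x\in\mathbb R^{\bar n}$ into blocks $x^0,\dots,x^{k+1}\in\mathbb R^n$. Let $H=\operatorname{diag}(H_0,\dots,H_0)$. Define $\Gamma(x)$ by setting the first entry of block $j+1$ equal to $h(x^j_n)$ for $0\le j\le k$, and all other entries to zero.

The stability function of the base method is
$$R(z)=1-\beta B^{-1}e+\beta B^{-1}(I-zB)^{-1}e .$$
It is bounded at infinity and has $R'(0)=1$, so it is not a polynomial. By coercivity, $I+\gamma B$ is invertible for $\gamma\ge0$. We can therefore fix $\gamma\in[1,2]$ with
$$c_*:=\beta B^k(I+\gamma B)^{-k-2}e=\frac{R^{(k+1)}(-\gamma)}{(k+1)!}\ne0 .$$

For a matrix $U\in\mathbb R^{d\times\bar n}$ with orthonormal columns $w_1,\dots,w_{\bar n}$, and for $\lambda>0$, define
$$F^\epsilon(y)=-\frac\gamma{\Delta t}y-\lambda UHU^Ty,\qquad F(y)=F^\epsilon(y)+U\Gamma(U^Ty),\qquad u=\frac{\ell_0}\kappa w_1 .$$

Different links read different coordinates and write to different coordinates. So (5.1) gives $\|\Gamma\|\le\epsilon$, $\|\Gamma'\|\le\gamma/\Delta t$ and $\|\Gamma^{(j)}\|\le M$ for $2\le j\le r$. Thus $F\in\mathcal F(r,M,0)$ and $\|F-F^\epsilon\|\le\epsilon$.

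*Step 2: the full-precision step reaches the end of the chain.* Since $F(0)=0$, Lemma 4.1 shows that $Y=S(eu)$ has norm at most $\ell_0$. At these stage values $h(x)=(a\theta/\Delta t)x$. Let $X^j\in\mathbb R^s\otimes\mathbb R^n$ collect block $j$ of the vectors $U^TY_i$, and let $\mathbf e_1,\mathbf e_n$ be coordinate vectors in $\mathbb R^n$. The stage equations are
$$\Omega_\lambda X^0=\frac{\ell_0}\kappa\,e\otimes \mathbf e_1,\qquad \Omega_\lambda X^{j+1}=a\theta\,(B\otimes \mathbf e_1\mathbf e_n^T)X^j,$$
where $\Omega_\lambda=(I+\gamma B)\otimes I+\lambda\Delta t\,B\otimes H_0$.

Diagonalizing $H_0$ and using the invertibility of $B$, we find that $\Omega_\lambda^{-1}\to(I+\gamma B)^{-1}\otimes vv^T$ as $\lambda\to\infty$. Hence
$$X^{j}\to\frac{\ell_0}{2\kappa}\Big(\frac{a\theta}4\Big)^{j}\,\big(B^{j}(I+\gamma B)^{-j-1}e\big)\otimes v .$$
Take $j=k+1$, apply $\beta B^{-1}$, and read off the last entry. Since $\ell_0\theta=\epsilon\Delta t$,
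$$\langle w_{\bar n},\mathcal R(u)\rangle\to\frac{c_*}{4\kappa}\Big(\frac a4\Big)^{k+1}\epsilon\Delta t\,\theta^k .$$
The left-hand side does not depend on $U$. We fix $\lambda$ so large that, for every $U$,
$$|\langle w_{\bar n},\mathcal R(u)\rangle|\ge c\,\epsilon\Delta t\,\theta^k,\qquad c=\frac{|c_*|}{8\kappa}\Big(\frac a4\Big)^{k+1}.\tag{5.2}$$

*Step 3: the algorithm does not reach the end.* We choose the columns of $U$ while the algorithm runs. Each new column is a unit vector orthogonal to the earlier columns and to all vectors submitted so far. A solve query counts as $s$ vectors. The assumption on $d$ leaves room for these choices, even when the output is counted as one more vector.

Let $f$ be the number of columns already fixed. Initially $f=1$, which determines $u$. When a round is submitted, each of its vectors $y$ has $U^Ty$ supported in $\{1,\dots,f\}$, however $U$ is later completed under our rule. We then fix further columns up to an index $f'$, as follows.

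- For high-precision evaluations, $f'=f+1$.
- For low-precision evaluations, $f'=f+1$, unless $f$ ends a block, in which case $f'=f$.
- For solves, $f'$ is the last index of the block containing $f$.

In each case the answers depend only on the queries and on $w_1,\dots,w_{f'}$. For evaluations, this holds because $H$ is tridiagonal and block diagonal, and because $\Gamma$ advances the index by one and $h(0)=0$. For solves, the linear system decouples into the blocks and the orthogonal complement of the range of $U$. Later blocks have zero data and hence zero solution. On the complement, the solve is multiplication by $(I+\gamma B)^{-1}$.

Suppose that $f$ reached $\bar n$. Only a high-precision round moves $f$ into a new block, so $m\ge k+1$. Also, $f$ starts each block at its first index, and moving to the last index by single steps would take $n-1>N$ rounds. Each of the $k+2$ blocks therefore needs its own round of solves, so $q\ge k+2$. Together these inequalities contradict $k=\min(m,q-1)$.

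So $w_{\bar n}$ is still free when the algorithm returns $\hat u$. Choose the remaining columns orthogonal to $\hat u$ as well. All answers given are correct for the resulting problem, and $\langle w_{\bar n},\hat u\rangle=0$. The theorem follows from (5.2). ∎

The method of Section 4 with $k$ corrections uses $k$ rounds of high-precision evaluations and $k+1$ rounds of solves. Theorems 4.3 and 5.1 therefore combine as follows.

**Corollary 5.2.** *In the setting of Theorem 5.1, assume also that $C_0M\Delta t\le1$ and $N\ge\max(2k+1,s,r-1)$. Among deterministic algorithms with budget $(m,q,N)$, the smallest worst-case error in approximating $\mathcal R(u)$ over $\mathcal F(r,M,0)$ lies between two positive multiples of*
$$\epsilon\Delta t\,\big(M^{1/r}\epsilon^{1-1/r}\Delta t\big)^{\min(m,\,q-1)} .$$
*The two constants depend only on the tableau, $r$ and $\min(m,q-1)$.*

## 6. Conclusions

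For mixed precision Runge–Kutta methods with constant coefficients, trees with labelled leaves characterize the perturbation order exactly. If such a method treats $F$ explicitly and has a non-polynomial stability function, a perturbation order above one forces its worst-case error to grow with the stiffness.

Amplified corrections avoid this growth for algebraically stable, coercive methods on $\mathcal F(r,M,\mu)$. They replace $O(\epsilon\Delta t^m)$ by $O(\epsilon^{m+1-m/r}\Delta t^m)$ with no additional high-precision evaluations, and their one-step rate is optimal.

The lower bound concerns one step of a deterministic algorithm in high dimension, so it does not exclude gains from reusing information across steps. We have not run numerical experiments. Whether the additional low-precision solves pay off in run time will depend on the problem and the hardware.
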